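\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Det}{\textup{\textsc{Det}}}
\newcommand{\Fin}{\textup{\textsc{Fin}}}
\newcommand{\Gen}{\textup{\textsc{Gen}}}
\newcommand{\Cvx}{\textup{\textsc{Cvx}}}

\title{Saturation Bounds for Safety Control\\ with Preview Automaton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies safety control of switched systems whose mode switches are announced in advance, as modeled by a preview automaton. The known algorithm for the maximal winning set need not terminate, and its cost grows with the preview and holding times. We bound the level at which these times can be truncated, and obtain terminating algorithms whose number of predecessor evaluations is bounded independently of them. For finite systems with $n$ safe states the output is exact. The worst-case level is $(n-1)^2+1$ for deterministic modes, and lies between $\binom{n}{\lfloor n/2\rfloor}$ and $2^n$ in general. For continuous systems whose safe sets have joint diameter at most $\Delta$, exact truncation can fail. There the output is a winning set containing every state that is winning against an extra disturbance of a chosen size $0<\delta<\Delta/3$. The worst-case level is then exactly $\lceil\Delta/\delta\rceil-2$ for affine modes with convex constraints, and $2^{\Theta((\Delta/\delta)^d)}$ for arbitrary modes in fixed dimension $d$. In particular, the conjecture of Liu and Ozay that the winning set eventually stops growing is true for finite systems and false for linear ones.
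\end{abstract}

\section{Introduction}

A vehicle that sees a curve or a slope ahead can prepare for it, and so remains safe from states that would otherwise be lost. Liu and Ozay \cite{LO19} model this with a \emph{preview automaton}. The environment selects the mode of a switched system, keeps each mode for a least holding time, and announces each switch a given number of steps ahead. Their main theorem \cite[Thm.~2]{LO19} says that a certain fixed-point algorithm returns the maximal winning set if it terminates.

This guarantee has two limitations. Termination is assured only for finite state spaces. Moreover, even there, each pass takes at least as many predecessor evaluations as the preview and holding times have steps, which is exponential in the length of their binary encoding. From their experiments, Liu and Ozay conjectured that the maximal winning set stops growing once these times are large enough \cite[Sec.~IV-B]{LO19}. A bound on when this happens would remove the dependence on the timing.

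We prove such bounds for four classes of systems and turn them into algorithms that always terminate. For finite systems the output is the maximal winning set. It is found in polynomial time when the modes are deterministic, whereas the general finite problem is PSPACE-complete. For continuous systems with bounded safe sets, the output is winning, and is maximal up to an extra disturbance of size $\delta>0$. If the modes are affine and the constraints convex, then $O(\Delta/\delta)$ predecessor evaluations per mode and per transition suffice, where $\Delta$ bounds the joint diameter of the safe sets. This count does not depend on the timing, the dimension or the system matrices, and no stabilizability is assumed. For continuous systems we treat set operations as primitives, as \cite{LO19} does, and do not bound the cost of a single operation.

The closest later work concerns linear systems that preview an additive disturbance \cite{LO21,LO23}. Under stabilizability and interior-point assumptions, \cite{LO23} shows that the value of further preview decays geometrically, with constants that depend on the system. That analysis, like \cite{CG86,LO22}, takes convex combinations of backward reachable sets, and we borrow this tool. Invariant sets are built from such combinations in \cite{FA17}. Holding times without preview are treated in \cite{DBC19}. Enforcing termination through a small extra disturbance is an idea we take from \cite{RT17}; see \cite{LL16} for nonlinear systems. Applying these methods to the product of the system with the clocks of the automaton leaves a problem whose size grows with the timing.

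In delay games, bounded lookahead suffices \cite{HKT10}, and exponential lookahead is necessary and sufficient for safety conditions \cite{KZ14}. There the lookahead reveals all moves of the opponent. A preview automaton reveals one switch and none of the disturbances, and the relevant combinatorics is that of Boolean matrix powers \cite{W50,S70} and monotone Boolean networks \cite{So07}.

Section~\ref{sec:setup} fixes the model and the problem. Section~\ref{sec:compute} contains the truncation theorem, the algorithms and the main theorem. Section~\ref{sec:cases} constructs the worst cases, and Section~\ref{sec:conc} lists what remains open. The lemmas are proved in the Appendix.

\noindent{\em Notation:}
We write $h^+=\max(h,0)$. The closed unit ball of the norm on $\R^d$ is $\B$. Sums of sets are Minkowski sums, and $Y\ominus\delta\B=\{x:x+\delta\B\subseteq Y\}$. On any state space, $Y\ominus 0\B$ means $Y$. The $k$-fold composition of a map $P$ is $P^k$. Tuples of sets are compared componentwise.

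\section{Problem Setup}\label{sec:setup}

Let $\Sigma$ be the switched system
\begin{equation}
x(t+1)\in f_{\sigma(t)}(x(t),u(t)),
\end{equation}
with state $x(t)\in X$, input $u(t)\in U$ and mode $\sigma(t)\in Q=\{1,\dots,s\}$. The sets $f_i(x,u)$ are nonempty. Mode $i$ has a safe set $S_i\subseteq X$, and $Z=\bigcup_i S_i$. A run is \emph{safe} if $x(t)\in S_{\sigma(t)}$ for all $t\ge0$.

For $X=\R^d$ and a \emph{margin} $\delta>0$, let $\Sigma_\delta$ be the system with dynamics $f_i(x,u)+\delta\B$ and the same safe sets. Put $\Sigma_0=\Sigma$. We consider four classes.
\begin{itemize}
\item \Fin: $X$ is finite, $|Z|=n\ge2$, and $\delta=0$.
\item \Det: as \Fin, and every $f_i(x,u)$ is a singleton.
\item \Gen: $X=\R^d$ with the maximum norm, $Z$ has diameter at most $\Delta$, and $0<3\delta<\Delta$. The $f_i$ are arbitrary.
\item \Cvx: $X=\R^d$ for any $d\ge1$ and any norm, $Z$ has diameter at most $\Delta$, and $0<3\delta<\Delta$. The sets $U$ and $S_i$ are convex, and
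\[
f_i(x,u)=\{Ax+Bu+w:(A,B,w)\in\Omega_i\}
\]
for some nonempty sets $\Omega_i$.
\end{itemize}
The case studies of \cite{LO19} are of the last type.

\subsection{Preview Automaton}

In \cite{LO19} each transition carries an interval of preview times. By \cite[Thm.~1]{LO19}, replacing each interval by its left endpoint does not change the winning sets, so we keep only that number.

\begin{definition}
A \emph{preview automaton} is a tuple $G=(Q,E,\tau,H)$. Here $(Q,E)$ is a directed graph without self-loops, the integer $\tau_{ij}\ge0$ is the preview time of $(i,j)\in E$, and the integer $H_i\ge1$ is the least holding time of mode $i$. For $k\ge1$, we write $G_k$ for the automaton on the same graph with all $\tau_{ij}=H_i=k$.
\end{definition}

We describe the behavior of $G$ by its \emph{situations}. In situation $(i,h)$, $h\ge0$, no announcement is pending and mode $i$ must be kept for $h$ more steps. In situation $(i,j,r)$, $0\le r\le\tau_{ij}$, a switch from $i$ to $j$ is due in $r$ steps. We identify $(i,j,0)$ with $(j,H_j)$. The rules are as follows.
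\begin{itemize}
\item In $(i,h)$ the environment may announce any $j$ with $(i,j)\in E$ and $\tau_{ij}\ge h$. The situation then becomes $(i,j,\tau_{ij})$ at once. If it does not announce, the system takes a step in mode $i$ and the situation becomes $(i,(h-1)^+)$.
\item In $(i,j,r)$ with $r\ge1$, the system takes a step in mode $i$ and the situation becomes $(i,j,r-1)$.
\end{itemize}
Since $H_j\ge1$, at most two announcements precede any step. The controller sees all states and announcements so far before it picks an input. For a mode without successors the value of $H_i$ is irrelevant. We do not need the assumption $H_i\ge\min_j\tau_{ij}$ of \cite{LO19}.\footnote{Mode $i$ lasts at least $H_i$ steps, as in the text and the algorithms of \cite{LO19}. Condition (3) of \cite[Def.~2]{LO19}, read literally, asks for one step more, which amounts to relabeling $H_i$.}

\subsection{Problem Statement}

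\begin{definition}
The \emph{maximal winning set} $W^*(G)$ has as its $i$th component the set of states from which, starting in situation $(i,H_i)$, some controller makes all runs of $\Sigma$ safe. The corresponding tuple for $\Sigma_\delta$ is $W^\delta(G)$. A \emph{winning set} is a tuple contained in $W^*(G)$.
\end{definition}

\begin{definition}
The \emph{saturation time} of a class is the least $N\ge1$ such that $W^\delta(G)\subseteq W^*(G_N)$ for all systems in the class and all preview automata $G$.
\end{definition}

For finite systems $W^\delta=W^*$, so beyond the saturation time nothing more can be gained. For continuous systems, all further preview and holding time is worth no more than the removal of a disturbance of size $\delta$.

\begin{problem}\label{prob}
Determine the saturation time of each class. Compute a tuple $\widehat W$ with
\begin{equation}\label{eq:goal}
W^\delta(G)\subseteq\widehat W\subseteq W^*(G),
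\end{equation}
using a number of set operations that is bounded independently of $\tau$ and $H$.
\end{problem}

The following example shows that continuous systems need not saturate when $\delta=0$.

\begin{example}\label{ex:false}
Let $E=\{(1,2)\}$ and $U=[-1,1]$. Mode $1$ is $x(t+1)=2x(t)+u(t)$ with $S_1=[-1,1]$. Mode $2$ is $x(t+1)=0$ with $S_2=[-\frac12,\frac12]$. For $0\le a\le 1$, mode $1$ can reach $[-a,a]$ in one step exactly when $|x|\le(1+a)/2$. So it can reach $S_2$ in $k$ steps exactly when $|x|\le1-2^{-k-1}$, and it can stay in this interval while it waits. Hence this interval is $W_1^*(G_k)$. It grows strictly with $k$, so the conjecture of \cite{LO19} that the growth stops is false for linear systems. \qed
\end{example}

\section{Winning Set Computation with Truncated Timing}\label{sec:compute}

We first reduce Problem~\ref{prob} to automata with bounded timing, and then give the algorithms. The basic operation is the constrained predecessor
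\begin{equation}
P_i(Y)=\{x\in S_i:\exists u\in U,\ f_i(x,u)\subseteq Y\}.
\end{equation}
It is monotone and $P_i(\emptyset)=\emptyset$. The predecessor of $\Sigma_\delta$ is $Y\mapsto P_i(Y\ominus\delta\B)$. In class \Cvx, taking convex combinations of states and inputs shows that
\begin{equation}\label{eq:concave}
\textstyle\sum_m\lambda_mP_i(Y_m)\subseteq P_i\big(\sum_m\lambda_mY_m\big)
\end{equation}
for arbitrary sets $Y_m$ and weights $\lambda_m\ge0$ with sum $1$; compare \cite[Lemmas 1, 2]{LO22}.

A \emph{certificate} for $(\Sigma,G)$ is a family of sets $C_{i,h}$, $i\in Q$, $h\ge0$, with
\begin{equation}\label{eq:cert}
C_{i,h}\subseteq P_i(C_{i,(h-1)^+})\cap\bigcap_{j:\,\tau_{ij}\ge h}P_i^{\tau_{ij}}(C_{j,H_j}).
\end{equation}
Here and below, $j$ ranges over the successors of $i$. Part (a) of the next lemma is essentially \cite[Lemma~2]{LO19}, and part (c) is observed in \cite[Sec.~IV-B]{LO19}.

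\begin{lemma}\label{lem:cert}
There is a largest certificate $C$, and it satisfies \eqref{eq:cert} with equality. Moreover:
\begin{enumerate}
\item[(a)] $W_i^*(G)=C_{i,H_i}$;
\item[(b)] $C_{i,h}\subseteq C_{i,h+1}$ and $C_{i,h}\subseteq P_i(C_{i,h})$;
\item[(c)] $W^*(G)$ is nondecreasing in every $\tau_{ij}$ and $H_i$;
\item[(d)] in class \Cvx, all $C_{i,h}$ are convex.
\end{enumerate}
\end{lemma}

Define
\begin{equation}\label{eq:N0}
N_0(\delta)=\begin{cases}
(n-1)^2+1&\text{in class \Det},\\
2^n&\text{in class \Fin},\\
2^{\lceil\Delta/\delta\rceil^d}&\text{in class \Gen},\\
\lceil\Delta/\delta\rceil-2&\text{in class \Cvx}.
\end{cases}
\end{equation}
The next lemma says that a maneuver of any length can be shortened to $N_0(\delta)$ steps, at the price of the margin, provided that it starts from a set in which the controller can wait.

\begin{lemma}\label{lem:short}
Let $\Sigma$ be in one of the four classes and let $N\ge N_0(\delta)$ be an integer. Fix a mode $i$ and a set $S\subseteq S_i$, convex in class \Cvx. Put $P(Y)=S\cap P_i(Y)$ and $R(Y)=P(Y\ominus\delta\B)$. Let $Y\subseteq Z$ and $K\subseteq R(K)$. If $K\subseteq R^t(Y)$ for some $t\ge0$, then $K\subseteq P^N(Y)$. In class \Cvx, the condition $R^N(Y)\ne\emptyset$ already gives this conclusion.
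\end{lemma}

Let $\nu_i$ be the largest $\tau_{ij}$ that is smaller than $N$, or $0$ if there is none. The \emph{truncation of $G$ at level $N$} is the automaton $\widetilde G$ on the same graph with
\begin{equation}\label{eq:trunc}
\tilde\tau_{ij}=\min(\tau_{ij},N),\qquad \widetilde H_i=\min(H_i,N+\nu_i).
\end{equation}
Note that $\tilde\tau_{ij}\le N$ and $\widetilde H_i\le2N-1$.

\begin{theorem}\label{thm:trunc}
Let $\Sigma$ be in one of the four classes, and let $\widetilde G$ be the truncation of $G$ at a level $N\ge N_0(\delta)$. Then
\[
W^\delta(G)\subseteq W^*(\widetilde G)\subseteq W^*(G).
\]
In particular, $W^*(\widetilde G)=W^*(G)$ for finite systems, and the saturation time of each class is at most $N_0(\delta)$.
\end{theorem}

\begin{proof}
The second inclusion is Lemma~\ref{lem:cert}(c). For the first, let $C$ be the largest certificate for $(\Sigma_\delta,G)$. Write $W_i=C_{i,H_i}$ and $R_i(Y)=P_i(Y\ominus\delta\B)$. Lemma~\ref{lem:cert}(b) gives $W_i\subseteq R_i(W_i)$, and \eqref{eq:cert} gives
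\[
W_i\subseteq R_i^{H_i}(C_{i,0})\subseteq R_i^{H_i+\tau_{ij}}(W_j).
\]
So Lemma~\ref{lem:short} with $S=S_i$ yields
\begin{equation}\label{eq:long}
W_i\subseteq P_i^N(W_j)\quad\text{for all }(i,j)\in E.
\end{equation}

We build a certificate $\widetilde C$ for $(\Sigma,\widetilde G)$. If $\widetilde H_i=H_i$, put $\widetilde C_{i,h}=C_{i,\min(h,H_i)}$. Otherwise $\widetilde H_i=N+\nu_i<H_i$, and we put
\[
\widetilde C_{i,h}=\begin{cases}C_{i,h},&h\le\nu_i,\\ W_i\cap P_i(\widetilde C_{i,h-1}),&h>\nu_i.\end{cases}
\]
In this second case we apply Lemma~\ref{lem:short} with $S=K=W_i$, $Y=C_{i,\nu_i}$ and $t=H_i-\nu_i$. Its hypotheses hold because $C_{i,h}\subseteq W_i\cap R_i(C_{i,h-1})$ for $1\le h\le H_i$, and because $W_i$ is convex in class \Cvx. The lemma gives $W_i\subseteq\widetilde C_{i,\nu_i+N}$.

In both cases, therefore,
\[
\widetilde C_{i,\widetilde H_i}=W_i,\qquad
\widetilde C_{i,h}\subseteq W_i\cap P_i(\widetilde C_{i,(h-1)^+}).
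\]
It remains to treat the successors $j$ with $\tilde\tau_{ij}\ge h$. If $\tau_{ij}\ge N$, then $\widetilde C_{i,h}\subseteq P_i^N(W_j)$ by \eqref{eq:long}. If $\tau_{ij}<N$, then $h\le\tau_{ij}\le\nu_i$, so
\[
\widetilde C_{i,h}\subseteq C_{i,h}\subseteq R_i^{\tau_{ij}}(W_j)\subseteq P_i^{\tau_{ij}}(W_j).
\]
Thus $\widetilde C$ is a certificate, and $W_i\subseteq W_i^*(\widetilde G)$.

Finally, $W^\delta(G)\subseteq W^\delta(G_k)$ for large $k$ by Lemma~\ref{lem:cert}(c), and for $k\ge N$ the truncation of $G_k$ is $G_N$.
\end{proof}

In the experiments of \cite{LO19}, extra preview had almost no effect once the holding time was long. The following corollary is a general statement of this kind. Let $I_i^\delta$ be the maximal controlled invariant set of mode $i$ of $\Sigma_\delta$, that is, the largest $K$ with $K\subseteq P_i(K\ominus\delta\B)$.

\begin{corollary}
In class \Cvx, let $\bar\tau=\max_j\tau_{ij}$, or $0$ if $i$ has no successor. If $W_i^\delta(G)\ne\emptyset$ and $H_i\ge\bar\tau+N_0(\delta)$, then $I_i^\delta\subseteq W_i^*(G)\subseteq I_i^0$.
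\end{corollary}

\begin{proof}
The second inclusion follows from Lemma~\ref{lem:cert}(b). Let $C$ and $C^\delta\subseteq C$ be the largest certificates for $\Sigma$ and $\Sigma_\delta$, and let $N=N_0(\delta)$. The set $Y=C^\delta_{i,0}$ is nonempty by \eqref{eq:cert}. In the notation of Lemma~\ref{lem:short} with $S=S_i$, we have $Y\subseteq R(Y)$, so $R^N(Y)\neq\emptyset$. Hence
$I_i^\delta\subseteq P_i^N(Y)\subseteq P_i^N(C_{i,\bar\tau})=C_{i,\bar\tau+N}\subseteq W_i^*(G)$.
\end{proof}

We now turn to the algorithms. Half of the margin pays for truncation and the other half for termination. For the rest of this section,
\[
\eps=\delta/2,\qquad R_i(Y)=P_i(Y\ominus\eps\B).
\]
Algorithm~\ref{alg:round} updates three kinds of sets: $W_i$ for entering mode $i$, $C_i$ for waiting in it, and $D_{ij}$ for receiving an announcement of $j$. The updates are modeled on \cite[Alg.~2]{LO19}, but contain no inner fixed point.

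Algorithm~\ref{alg:gen} repeats them until a stopping test in the spirit of \cite{RT17} succeeds. Algorithm~\ref{alg:cvx} runs a fixed number of rounds and averages the iterates. It performs an update that costs $\ell$ evaluations only once every $\ell$ rounds. This makes its cost linear rather than quadratic in $\Delta/\delta$.

\begin{algorithm}[t]
\caption{One round of updates}\label{alg:round}
\begin{algorithmic}[1]
\Procedure{Round}{$E',Q'$}
\For{$(i,j)\in E'$ with $\tau_{ij}\ge1$}
\State $D_{ij}\gets R_i^{\tau_{ij}}(W_j)$
\EndFor
\For{$i\in Q'$}
\State $Y_{i,0}\gets C_i$
\For{$h=1,\dots,H_i$}
\State $Y_{i,h}\gets R_i(Y_{i,h-1})\cap\bigcap_{j:\tau_{ij}\ge h}D_{ij}$
\EndFor
\State $W_i\gets Y_{i,H_i}$
\EndFor
\For{$i\in Q$}
\State $C_i\gets R_i(C_i)\cap\bigcap_{j:\tau_{ij}\ge1}D_{ij}\cap\bigcap_{j:\tau_{ij}=0}W_j$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
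\caption{Winning set in classes \Det, \Fin, \Gen}\label{alg:gen}
\begin{algorithmic}[1]
\State replace $G$ by its truncation at level $N_0(\eps)$
\State $C_i\gets S_i$ and $W_i\gets S_i$ for all $i$
\Repeat
\State $C_i^-\gets C_i$ and $W_i^-\gets W_i$ for all $i$
\State \Call{Round}{$E,Q$}
\Until{$C_i^-\ominus\eps\B\subseteq C_i$ and $W_i^-\ominus\eps\B\subseteq W_i$ for all $i$}
\State \Return $\widehat W=(W_i)_{i\in Q}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Winning set in class \Cvx}\label{alg:cvx}
\begin{algorithmic}[1]
\State $L\gets\lceil\Delta/\eps\rceil$; replace $G$ by its truncation at level $L$
\State $C_i\gets S_i$ and $W_i\gets S_i$ for all $i$
\For{$k=1,\dots,4L+2$}
\State $E'\gets\{(i,j)\in E:\tau_{ij}\ge1,\ \tau_{ij}\text{ divides }k-1\}$
\State $Q'\gets\{i\in Q:H_i\text{ divides }k-1\}$
\State \Call{Round}{$E',Q'$}
\State $W_i^{(k)}\gets W_i$ for all $i$
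\EndFor
\State $Q^\circ\gets$ the modes $i$ such that $C_l\ne\emptyset$ for every mode $l$ reachable from $i$ in $(Q,E)$, including $l=i$
\State $\widehat W_i\gets\frac1L\sum_{m=2}^{L+1}W_i^{(2m)}$ if $i\in Q^\circ$, and $\emptyset$ otherwise
\State \Return $\widehat W$
\end{algorithmic}
\end{algorithm}

To analyze Algorithm~\ref{alg:cvx}, we compare it with the finite-horizon recursion on the situations $v$ of the truncated automaton. Put $V_v^m=\R^d$ for $m\le0$. For $m\ge1$ and $r\ge1$, put
\begin{align}
V^m_{(i,j,r)}&=R_i\big(V^{m-1}_{(i,j,r-1)}\big),\label{eq:V1}\\
V^m_{(i,h)}&=R_i\big(V^{m-1}_{(i,(h-1)^+)}\big)\cap\bigcap_{j:\,\tau_{ij}\ge h}V^m_{(i,j,\tau_{ij})}.\label{eq:V2}
\end{align}
This is well defined if \eqref{eq:V2} is evaluated for $h\ge1$ before $h=0$. By induction on $m$, the sets $V^m_v$ are nonincreasing in $m$, and $V^m_{(i,h)}$ is nondecreasing in $h$. For real $\mu$ we write $V^\mu=V^{\lfloor\mu\rfloor}$. The algorithm does not compute these sets.

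\begin{lemma}\label{lem:depth}
After round $k$ of Algorithm~\ref{alg:cvx}, $C_i\subseteq V^{k/2}_{(i,0)}$ and $W_i\subseteq V^{k/2}_{(i,H_i)}$ for all $i$.
\end{lemma}

\begin{lemma}\label{lem:avg}
In the setting of Algorithm~\ref{alg:cvx}, let $Q^\circ\subseteq Q$ be closed under successors, with $V^{2L+1}_{(i,0)}\ne\emptyset$ for all $i\in Q^\circ$. Put $\overline V_v=\frac1L\sum_{m=2}^{L+1}V_v^m$. Then the sets $\overline V_{(i,h)}$ for $i\in Q^\circ$, together with empty sets for $i\notin Q^\circ$, form a certificate for $\Sigma$ and the truncated automaton.
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $G$ be any preview automaton. Algorithm~\ref{alg:gen} in classes \Det, \Fin\ and \Gen, and Algorithm~\ref{alg:cvx} in class \Cvx, terminate and return $\widehat W$ with
\[
W^\delta(G)\subseteq\widehat W\subseteq W^*(G).
\]
In particular, $\widehat W=W^*(G)$ for finite systems. The number of evaluations of the operators $P_i$ is at most $|E|+2s$ times
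\[
\begin{array}{ll}
(2sn+1)\big((n-1)^2+1\big)&\text{in class \Det},\\
(2sn+1)\,2^n&\text{in class \Fin},\\
(2sM+1)\,2^M,\quad M=\lceil2\Delta/\delta\rceil^d,&\text{in class \Gen},\\
5\lceil2\Delta/\delta\rceil+1&\text{in class \Cvx}.
\end{array}
\]
\end{theorem}

\begin{proof}
Let $\widetilde G$ be the truncation that the algorithm uses. The system $\Sigma_\eps$ is in the same class as $\Sigma$, and $(\Sigma_\eps)_\eps=\Sigma_\delta$. So Theorem~\ref{thm:trunc} gives $W^\delta(G)\subseteq W^\eps(\widetilde G)$. Also $W^*(\widetilde G)\subseteq W^*(G)$. It therefore suffices to prove the counts and
\[
W^\eps(\widetilde G)\subseteq\widehat W\subseteq W^*(\widetilde G).
\]
From here on, $\tau$ and $H$ are the truncated times.

Let $C^\eps$ be the largest certificate for $(\Sigma_\eps,\widetilde G)$. In both algorithms the first round assigns every $D_{ij}$. By \eqref{eq:cert} and monotonicity, every assignment respects
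\begin{equation}\label{eq:lower}
\begin{aligned}
&C_i\supseteq C^\eps_{i,0}, && W_i\supseteq C^\eps_{i,H_i},\\
&Y_{i,h}\supseteq C^\eps_{i,h}, && D_{ij}\supseteq R_i^{\tau_{ij}}(C^\eps_{j,H_j}).
\end{aligned}
\end{equation}

\emph{Algorithm~\ref{alg:gen} terminates.} A round is a monotone map of the tuple $(C_i,W_i)_{i\in Q}$, and its values lie in the initial sets $S_i$. Hence these $2s$ variables are nonincreasing. Partition $Z$ into at most $M$ cells of diameter at most $\eps$. For finite systems, take singletons and $M=n$.

If the stopping test fails, then for some variable there is a point $x\in Z$ such that the old value contains $x+\eps\B$ and the new value misses $x$. Let $x'$ be such a point for the same variable in a later round. Then $x\notin x'+\eps\B$, so $x$ and $x'$ lie in different cells. Thus the test fails at most $2sM$ times. By \eqref{eq:trunc}, each round costs at most $(|E|+2s)N_0(\eps)$ evaluations. This gives the first three bounds.

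\emph{Algorithm~\ref{alg:gen} is correct.} The lower inclusion is \eqref{eq:lower}. In the last round, the stopping test gives $R_i(C_i^-)\subseteq P_i(C_i)$ and $R_i(W_j^-)\subseteq P_i(W_j)$. Since $R_i(Y)\subseteq P_i(Y)$ for all $Y$, we obtain
\begin{gather*}
C_i\cup Y_{i,1}\subseteq P_i(C_i),\qquad D_{ij}\subseteq P_i^{\tau_{ij}}(W_j),\\
Y_{i,h}\subseteq P_i(Y_{i,h-1})\quad(2\le h\le H_i).
\end{gather*}
Moreover $C_i\subseteq W_j$ if $\tau_{ij}=0$. So the sequences $C_i,Y_{i,1},\dots,Y_{i,H_i},\emptyset,\emptyset,\dots$ form a certificate for $(\Sigma,\widetilde G)$. Lemma~\ref{lem:cert}(a) gives $\widehat W\subseteq W^*(\widetilde G)$.

\emph{Algorithm~\ref{alg:cvx} is correct.} Suppose $W_i^\eps(\widetilde G)\ne\emptyset$. By \eqref{eq:cert} and $R_i(\emptyset)=\emptyset$, the set $C^\eps_{i,0}$ is nonempty, and so is $W_j^\eps(\widetilde G)$ for every successor $j$. Repeating this argument and using \eqref{eq:lower} shows that $i\in Q^\circ$. By \eqref{eq:lower}, all the averaged sets contain $W_i^\eps(\widetilde G)$, and hence so does $\widehat W_i$.

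For the upper inclusion, Lemma~\ref{lem:depth} with $k=4L+2$ shows that $Q^\circ$ satisfies the hypothesis of Lemma~\ref{lem:avg}. For $i\in Q^\circ$, Lemma~\ref{lem:depth} with $k=2m$ gives $\widehat W_i\subseteq\overline V_{(i,H_i)}$. This set lies in $W_i^*(\widetilde G)$ by Lemmas~\ref{lem:avg} and~\ref{lem:cert}(a).

\emph{Cost of Algorithm~\ref{alg:cvx}.} An update of cost $\ell$ that is made once every $\ell$ rounds costs at most $4L+1+\ell$ in total. So each $D_{ij}$ costs at most $5L+1$ and each $W_i$ at most $6L$. Each $C_i$ costs $4L+2$. The sum is at most $(5L+1)(|E|+2s)$.
\end{proof}

If Algorithm~\ref{alg:gen} is run on an arbitrary system with $\delta=0$ and without truncation, the same proof shows that it returns $W^*(G)$ whenever it stops. This is the guarantee of \cite[Thm.~2]{LO19}.

A certificate yields a controller, as in the proof of Lemma~\ref{lem:cert}(a). Algorithm~\ref{alg:gen} produces one in its last round. For Algorithm~\ref{alg:cvx}, the part $h\le H_i$ of the certificate in Lemma~\ref{lem:avg} can be tabulated with $O((|E|+s)L^2)$ further evaluations. A controller for $\widetilde G$ works for $G$ if it ignores each announcement until $\tilde\tau_{ij}$ steps before the switch.

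\section{Case Studies}\label{sec:cases}

This section constructs systems on which Theorem~\ref{thm:trunc} is tight or nearly so.

\begin{theorem}\label{thm:sharp}
The saturation time $N^*$ satisfies:
\begin{enumerate}
\item[(a)] $N^*=\lceil\Delta/\delta\rceil-2$ in class \Cvx;
\item[(b)] $N^*=(n-1)^2+1$ in class \Det;
\item[(c)] $\binom{n}{\lfloor n/2\rfloor}\le N^*\le2^n$ in class \Fin;
\item[(d)] $\binom{p}{\lfloor p/2\rfloor}\le N^*\le2^{\lceil\Delta/\delta\rceil^d}$ in class \Gen, provided that $p=\lfloor\Delta/(4\delta)\rfloor^d\ge2$.
\end{enumerate}
The lower bounds hold with two modes and one transition. The one in (a) holds for scalar systems, and the one in (d) for dynamics that are $1$-Lipschitz in the state.
\end{theorem}

The upper bounds are Theorem~\ref{thm:trunc}. The next four subsections prove the lower bounds. Throughout, $E=\{(1,2)\}$, and mode $2$ sends every state to one fixed point $c$ with $c+\delta\B\subseteq S_2$. Thus $W_2^\delta=W_2^*=S_2$. By Lemma~\ref{lem:cert}, $W_1^*(G_k)$ is the largest set $K$ with
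\begin{equation}\label{eq:two}
K\subseteq P_1(K)\cap P_1^k(S_2).
\end{equation}
Indeed, $W_1^*(G_k)$ satisfies \eqref{eq:two}, and any such $K$ gives the certificate $C_{1,h}=K$, $C_{2,h}=S_2$. The same holds for $\Sigma_\delta$. By Lemma~\ref{lem:cert}(c), to prove $N^*>k$ it suffices to show that $W_1^\delta(G_l)=S_1$ for some $l$, while $P_1^k(S_2)\ne S_1$.

\subsection{A Slow Integrator}

Let mode $1$ be $x(t+1)=x(t)+u(t)$ with $|u|\le\rho$, where $\rho>\delta$. Let $S_1=[0,\Delta]$, $S_2=[0,2\delta]$ and $c=\delta$. For $2\delta\le b\le\Delta$,
\begin{align*}
P_1([0,b])&=[0,\min(\Delta,b+\rho)],\\
P_1([0,b]\ominus\delta\B)&=[0,\min(\Delta,b+\rho-\delta)].
\end{align*}
The second formula gives $W_1^\delta(G_l)=S_1$ for large $l$. For $k=\lceil\Delta/\delta\rceil-3\ge1$ we have $2\delta+k\delta<\Delta$. So $2\delta+k\rho<\Delta$ if $\rho$ is close enough to $\delta$, and then $P_1^k(S_2)\ne S_1$. This proves (a).

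\subsection{Two Cycles}

We use Wielandt's graph \cite{W50}. Let $X=S_1=\{1,\dots,n\}$ and $S_2=\{1\}$. In mode $1$, a state $x<n$ moves to $x+1$, and from state $n$ the input selects $1$ or $2$. The graph is strongly connected and has cycles of the coprime lengths $n$ and $n-1$. Hence $P_1^l(S_2)=S_1$ and $W_1^*(G_l)=S_1$ for large $l$.

A nontrivial closed walk at state $1$ has length $an+b(n-1)$ with $a\ge1$ and $b\ge0$. If this length were $(n-1)^2$, then $n-1$ would divide $a$, and the length would be at least $n(n-1)$. So $1\notin P_1^k(S_2)$ for $k=(n-1)^2$. This proves (b).

\subsection{A Walk Through an Antichain}

Antichains are a familiar source of long orbits in monotone Boolean networks; see, e.g., \cite{So07}. Let $S_1=\{1,\dots,n\}$ and $X=S_1\cup\{\bot\}$. List the subsets of $S_1$ of size $\lfloor n/2\rfloor$ as $a_1,\dots,a_m$, and put $a_{m+1}=S_1$ and $S_2=a_1$. Let $U=\{1,\dots,m\}$ and
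\[
f_1(x,u)=\begin{cases}a_u,&x\in a_{u+1},\\ \{\bot\},&\text{otherwise}.\end{cases}
\]
For $Y\subseteq S_1$ this gives
\begin{equation}\label{eq:anti}
P_1(Y)=\bigcup\{a_{u+1}:u\in U,\ a_u\subseteq Y\}.
\end{equation}
None of $a_1,\dots,a_m$ contains another, so $P_1(a_u)=a_{u+1}$. Also $P_1(S_1)=S_1$. Therefore $W_1^*(G_m)=S_1$, while $P_1^{m-1}(S_2)=a_m\ne S_1$. This proves (c).

In this system $W_1^*(G_k)$ is even empty for $k\le m-2$. A nonempty $K$ in \eqref{eq:two} would have to equal $a_{k+1}$ and lie in $a_{k+2}$. So a long plateau in an experiment does not show that saturation has been reached.

\subsection{A Lipschitz System}

Identify the $n=p$ safe states of the previous system with the points of
\[
\{\delta+4\delta l:\ l=0,\dots,\lfloor\Delta/(4\delta)\rfloor-1\}^d.
\]
For a set $a$ of such points, let $[a]=a+\delta\B\subseteq[0,\Delta]^d$. Put $S_1=[a_{m+1}]$ and $S_2=[a_1]$, take $c\in a_1$, and let
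\[
f_1(x,u)=a_u+\min\big(2\delta,\operatorname{dist}(x,[a_{u+1}])\big)\,e_1,
\]
where $e_1$ is the first coordinate vector. This map is $1$-Lipschitz in $x$ for the Hausdorff distance.

Distinct cubes are at least $2\delta$ apart. So for $x\in S_1$, the set $f_1(x,u)$ equals $a_u$ if $x\in[a_{u+1}]$, and misses $S_1$ otherwise. Hence the predecessors of both $\Sigma$ and $\Sigma_\delta$ act on the sets $[a]$ as in \eqref{eq:anti}. Thus $W_1^\delta(G_m)=S_1$ and $P_1^{m-1}(S_2)=[a_m]\neq S_1$. This proves (d) and completes the proof of Theorem~\ref{thm:sharp}.

\subsection{A Space-Bounded Machine}

The gap between the classes \Det\ and \Fin\ also appears in the complexity of the problem itself.

\begin{theorem}
Let finite systems be given by transition tables, and times in binary. Given a state $x$ and a mode $i$, consider deciding (i) whether $x\in W_i^*(G)$ for a given $G$, and (ii) whether this holds for some timing on a given graph $(Q,E)$. Both problems are in \textup{P} for class \Det. Both are \textup{PSPACE}-complete for class \Fin, even with two modes and one transition.
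\end{theorem}

\begin{proof}
By Theorem~\ref{thm:trunc}, (ii) is the case $G=G_{N_0}$ of (i), where $N_0=N_0(0)$ has $O(n)$ bits. Theorem~\ref{thm:main} gives polynomial time in class \Det. In class \Fin, Algorithm~\ref{alg:gen} needs only $O(s+|E|)$ subsets of $X$ and counters of $O(n)$ bits, since $Y_{i,h}$ can overwrite $Y_{i,h-1}$.

For hardness we adapt the usual simulation of a machine by a one-letter alternating automaton; see \cite{JS07}. Fix a deterministic polynomial-space Turing machine that always halts and decides a PSPACE-complete language. On the given input it uses cells $1,\dots,p$ with $p\ge3$. A configuration is a word in $\Gamma^p$, where the letter of the scanned cell also records the control state. We may assume that the machine accepts exactly when a certain halting letter $\alpha$ appears in cell $1$. The next letter of cell $l$ is a function $g$ of the letters in cells $l-1,l,l+1$, taken modulo $p$. We leave $g$ undefined on triples that contain a halting state.

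Let $S_1=\{1,\dots,p\}\times\Gamma$, $X=S_1\cup\{\bot\}$ and $U=\Gamma^3\cup\{*\}$. Put $f_1(x,*)=\{(1,\alpha)\}$. If $g(b_1,b_2,b_3)=b$, put
\[
f_1\big((l,b),(b_1,b_2,b_3)\big)=\{(l-1,b_1),(l,b_2),(l+1,b_3)\}.
\]
All other values of $f_1$ are $\{\bot\}$. Regard words as subsets of $S_1$, and let $S_2$ be the initial configuration.

Then $P_1$ maps each nonhalting configuration to its successor. It maps every set containing $(1,\alpha)$ to $S_1$. It maps a rejecting configuration to a word with no control state and with three cells missing, and each further application deletes the neighbors of the missing cells. So for all $k\ge|\Gamma|^p+p$, the set $P_1^k(S_2)$ is $S_1$ if the machine accepts and is empty otherwise. By \eqref{eq:two}, the same is true of $W_1^*(G_k)$. With Lemma~\ref{lem:cert}(c), this proves hardness of (i) and (ii).
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

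The timing of a preview automaton can be truncated without loss for finite systems, and at the price of a disturbance margin for continuous systems with bounded safe sets. This gives terminating synthesis algorithms whose number of predecessor evaluations is bounded independently of the timing. The saturation time is determined exactly for deterministic finite modes and for affine modes with convex constraints.

Three questions remain open. For general finite systems our two bounds differ by a factor of order $\sqrt n$. For general continuous systems they differ by a dimension-dependent factor in the exponent. Finally, we have not shown that the operation counts of Theorem~\ref{thm:main} are optimal.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
The right side of \eqref{eq:cert} is monotone in the family. By the Knaster--Tarski theorem, the union $C$ of all certificates satisfies \eqref{eq:cert} with equality.

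(a) Attach the set $C_{i,h}$ to situation $(i,h)$, and the set $P_i^r(C_{j,H_j})$ to situation $(i,j,r)$. Suppose the state lies in the set attached to the current situation. By \eqref{eq:cert}, this remains true after an announcement. When a step is taken in mode $i$, the state lies in $P_i(Y)$, where $Y$ is the set attached to the next situation. So the state is in $S_i$, and some input forces the next state into $Y$. Choosing such inputs makes every run safe. Hence $C_{i,H_i}\subseteq W_i^*(G)$.

Conversely, let $Y_v$ be the set of states that are winning from situation $v$. A winning controller still wins after any announcement and after any outcome of its first step. Hence
\begin{align*}
Y_{(i,h)}&\subseteq Y_{(i,j,\tau_{ij})}&&(\tau_{ij}\ge h),\\
Y_{(i,h)}&\subseteq P_i(Y_{(i,(h-1)^+)}),\\
Y_{(i,j,r)}&\subseteq P_i(Y_{(i,j,r-1)})&&(r\ge1).
\end{align*}
So the sets $Y_{(i,h)}$ form a certificate, and $W_i^*(G)\subseteq C_{i,H_i}$.

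(b) If $g\le h\le\tau_{ij}$, then $C_{i,g}\subseteq P_i^{\tau_{ij}}(C_{j,H_j})$. By monotonicity of $P_i$, the sets $\bigcup_{g\le h}C_{i,g}$ therefore form a certificate. So they equal $C_{i,h}$, which is the first claim. The second follows from the first and \eqref{eq:cert}.

(c) Let $G'$ have times $\tau'\ge\tau$ and $H'\ge H$. For $h\le\tau'_{ij}$, part (b) and \eqref{eq:cert} give
\begin{align*}
C_{i,h}\subseteq C_{i,\tau'_{ij}}&\subseteq P_i^{\tau'_{ij}-\tau_{ij}}(C_{i,\tau_{ij}})\\
&\subseteq P_i^{\tau'_{ij}}(C_{j,H_j})\subseteq P_i^{\tau'_{ij}}(C_{j,H'_j}).
\end{align*}
So $C$ is a certificate for $G'$, and $C_{i,H_i}\subseteq C_{i,H_i'}\subseteq W_i^*(G')$.

(d) By \eqref{eq:concave}, the sets $(1-\lambda)C_{i,h}+\lambda C_{i,h}$ form a certificate for each $\lambda\in[0,1]$. So they are contained in $C_{i,h}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
We may assume $K\neq\emptyset$. From $K\subseteq R(K)$ and $K\subseteq R^t(Y)$ we get
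\begin{equation}\label{eq:event}
K\subseteq R^k(Y)\quad\text{for all }k\ge t.
\end{equation}

\emph{Class \Det.} Here $R=P$. Let $\Lambda$ be the Boolean matrix indexed by $Z$ with $\Lambda_{xy}=1$ if and only if $x\in S$ and $f_i(x,u)=\{y\}$ for some $u$. Then $x\in P^k(Y)$ if and only if $(\Lambda^k)_{xy}=1$ for some $y\in Y$. Schwarz \cite{S70} proved that for every $n\times n$ Boolean matrix there is $q\ge1$ with $\Lambda^{k+q}=\Lambda^k$ for all $k\ge(n-1)^2+1$. So $P^N(Y)=P^{N+lq}(Y)$ for all $l\ge0$. This set contains $K$ by \eqref{eq:event}.

\emph{Classes \Fin\ and \Gen.} Partition $Z$ into at most $M$ cells. In class \Fin, these are singletons and $M=n$. In class \Gen, they have diameter at most $\delta$ and $M=\lceil\Delta/\delta\rceil^d$. For $V\subseteq Z$, let $\lfloor V\rfloor$ be the union of the cells contained in $V$, and put $F(V)=P(\lfloor V\rfloor)$. Since $V\ominus\delta\B\subseteq\lfloor V\rfloor\subseteq V$, we have
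\[
R(V)\subseteq F(V)\subseteq P(V).
\]
There are at most $2^M$ unions of cells. So $\lfloor F^a(Y)\rfloor=\lfloor F^b(Y)\rfloor$ for some $0\le a<b\le2^M$. Then $F^{a+1}(Y)=F^{b+1}(Y)$, and $a+1\le N$. For large $l$, \eqref{eq:event} gives
\[
K\subseteq F^{N+l(b-a)}(Y)=F^N(Y)\subseteq P^N(Y).
\]

\emph{Class \Cvx.} Put $Y_k=R^k(Y)\subseteq Z$. By \eqref{eq:event} and $R(\emptyset)=\emptyset$, the set $Y_N$ is nonempty. This is the only use we make of \eqref{eq:event}. We show by induction that
\[
J_k:=\big(1-\tfrac kN\big)Y_k+\tfrac kN K\subseteq P^k(Y),\qquad0\le k\le N.
\]
For $k=0$ we have $J_0=Y$.

Let $k<N$, and take $y\in Y_k\ominus\delta\B$ and $z\in K\ominus\delta\B$. The balls of radius $\delta$ around $y$ and $z$ lie in $Z$, so $\|z-y\|\le\Delta-2\delta\le N\delta$. Thus $e=(z-y)/N$ lies in $\delta\B$, and
\[
\big(1-\tfrac{k+1}N\big)y+\tfrac{k+1}Nz=\big(1-\tfrac kN\big)(y+e)+\tfrac kN(z+e)\in J_k.
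\]
Since $S$ is convex, \eqref{eq:concave} holds for $P$, and it gives
\[
P(J_k)\supseteq\big(1-\tfrac{k+1}N\big)R(Y_k)+\tfrac{k+1}NR(K)\supseteq J_{k+1}.
\]
This completes the induction. As $Y_N\ne\emptyset$, we have $J_N=K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
In \eqref{eq:V1} and \eqref{eq:V2}, the right side is contained in the left side for every real exponent. We prove the lemma by strong induction on $k$, together with
\begin{equation}\label{eq:Ddepth}
D_{ij}\subseteq V^{(k+\tau_{ij})/2}_{(i,j,\tau_{ij})}\qquad(k\ge1,\ \tau_{ij}\ge1).
\end{equation}
For $k=0$ there is nothing to prove. Let $k\ge1$.

The set $D_{ij}$ was last assigned in a round $k'\le k$ with $k'-1\ge k-\tau_{ij}$. That assignment used the value of $W_j$ after round $k'-1$. Applying \eqref{eq:V1} $\tau_{ij}$ times places $D_{ij}$ in $V^\mu_{(i,j,\tau_{ij})}$ with
\[
\mu=\tfrac{k'-1}2+\tau_{ij}\ge\tfrac{k+\tau_{ij}}2.
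\]
This proves \eqref{eq:Ddepth}.

The set $W_i$ was last assigned in a round $k'\le k$ with $k'-1\ge k-H_i$. We claim that in that round
\[
Y_{i,h}\subseteq V^{(k'-1+h)/2}_{(i,h)},\qquad 0\le h\le H_i.
\]
For $h=0$ this is the hypothesis on $C_i$ after round $k'-1$. The step from $h-1$ to $h$ follows from \eqref{eq:V2}: the operator $R_i$ raises the exponent by $1$, and by \eqref{eq:Ddepth} for round $k'$, each $D_{ij}$ with $\tau_{ij}\ge h$ has exponent at least $(k'+h)/2$. Taking $h=H_i$ gives $W_i\subseteq V^{k/2}_{(i,H_i)}$.

Finally, consider the update of $C_i$ in round $k$. The old $C_i$ lies in $V^{k/2-1}_{(i,0)}$. Each $D_{ij}$ with $\tau_{ij}\ge1$, and each $W_j$ with $\tau_{ij}=0$, lies in $V^{k/2}_{(i,j,\tau_{ij})}$. So \eqref{eq:V2} places the new $C_i$ in $V^{k/2}_{(i,0)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
The argument is a Ces\`aro average, as in the Markov--Kakutani fixed-point theorem, with the margin absorbing the boundary term.

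Let $i\in Q^\circ$. We first check that $V_w^{L+1}\ne\emptyset$ for every situation $w$ of the form $(i,h)$ or $(i,j,r)$. For $w=(i,h)$ this follows from monotonicity in $m$ and $h$. By \eqref{eq:V2}, the set $V^{2L+1}_{(i,j,\tau_{ij})}$ is nonempty. By \eqref{eq:V1}, so is $V^{2L+1-\tau_{ij}+r}_{(i,j,r)}$, and this exponent is at least $L+1$ because $\tau_{ij}\le L$.

Let $(v,w)$ be one of the pairs $((i,h),(i,(h-1)^+))$ or $((i,j,r),(i,j,r-1))$. Then $V_v^{m+1}\subseteq P_i(V_w^m\ominus\eps\B)$ for $m\ge1$, and \eqref{eq:concave} gives
\[
\overline V_v\subseteq P_i\Big(\tfrac1L\textstyle\sum_{m=1}^L(V_w^m\ominus\eps\B)\Big).
\]
Take $y_m\in V_w^m\ominus\eps\B$ for $1\le m\le L$, and any $z\in V_w^{L+1}$. Both $y_1+\eps\B$ and $z$ lie in $Z$, so $\|y_1-z\|\le\Delta-\eps\le(L-1)\eps$. Thus $e=(y_1-z)/(L-1)$ lies in $\eps\B$, and
\[
\frac1L\sum_{m=1}^Ly_m=\frac1L\Big(\sum_{m=2}^L(y_m+e)+z\Big)\in\overline V_w.
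\]
Hence $\overline V_v\subseteq P_i(\overline V_w)$.

For the first kind of pair, this is the first condition in \eqref{eq:cert}. For $\tau_{ij}\ge h$, \eqref{eq:V2} and the second kind of pair give
\[
\overline V_{(i,h)}\subseteq\overline V_{(i,j,\tau_{ij})}\subseteq P_i^{\tau_{ij}}(\overline V_{(j,H_j)}).
\]
Since $j\in Q^\circ$, this is the second condition in \eqref{eq:cert}. The empty sets attached to the other modes satisfy \eqref{eq:cert} trivially.
\end{proof}

\end{document}
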